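# Limits of Unitary Universal Adversarial Perturbations for Quantum Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A unitary universal adversarial perturbation (UAP) is a single unitary that makes a quantum classifier mislabel many inputs while keeping them close to the originals. Anil, Vinod and Narayan obtained stronger unitary UAPs by searching over deeper circuits. We study how far any such search can go. For every $k$, we construct a $k$-class classifier on $O(\log k)$ qubits, and a dataset that it labels without error, on which every unitary of average fidelity $F$ misclassifies an $O(1/(kF^2))$ fraction of the samples. Yet an additive perturbation that preserves 99% fidelity misclassifies a $1-1/k$ fraction. The unitary bound is tight for this example, up to constant factors, whenever $F$ is below an absolute constant. We also prove two existence theorems for balanced, correctly classified datasets. Every $k$-class classifier has a unitary UAP with constant misclassification rate and fidelity $\Omega(k^{-6}\log^{-2}k)$, in every dimension. For classifiers on $D$ data qubits with well-spread readout operators, and $D$ large enough, the fidelity improves to $\Omega(1/\sqrt{kD})$.

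## Introduction

Parametrized quantum circuits (PQCs) are widely studied as classifiers of both classical and quantum data. Like neural networks, they can be fooled by small changes to their inputs (Liu and Wittek 2020; Lu, Duan, and Deng 2020). A particularly practical threat is the universal adversarial perturbation, which is computed once and then applied to every input (Moosavi-Dezfooli et al. 2017).

Anil, Vinod, and Narayan (2024) study two kinds of UAP for quantum classifiers. An *additive* UAP is a vector added to classical data before amplitude encoding, and they prove that a long enough vector sends all inputs to one class. A *unitary* UAP acts on the encoded state. Their method QuGAP-U trains such a unitary under a fidelity penalty, and in their experiments it improves as the generator gets deeper. Suppose the generator could search the whole unitary group. What trade-off between fidelity and misclassification would it be guaranteed to reach?

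We show that the guarantee is governed by the number of classes $k$. Throughout, datasets are balanced and correctly classified before the attack. Our main contributions are:

- We construct a classifier on which every unitary of average fidelity $F$ has misclassification rate $O(1/(kF^2))$. For large $k$, no generator of any depth fools a constant fraction of the data unless $F=O(k^{-1/2})$. The same classifier is defeated by a small additive UAP.
- We prove that this phenomenon needs many classes. Every $k$-class classifier has a unitary UAP with constant misclassification rate and fidelity polynomial in $1/k$, whatever the dimension.
- We give an attack on classifiers with well-spread readout operators. It matches our lower bound on robustness up to constants for our example. For the whole family it matches up to a factor depending on the spread and the number of qubits.

## Related Work

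### Adversarial Attacks on Quantum Classifiers

Unitary UAPs were introduced by Gong and Deng (2022). Their theorem on these perturbations concerns Haar-distributed inputs and a risk averaged over ground truths, and it places no constraint on fidelity. The attacks in that paper and in Anil, Vinod, and Narayan (2024) are evaluated numerically. We know of no earlier dimension-independent existence theorem for unitary UAPs under a fidelity constraint.

Robustness certificates based on output probabilities (Weber et al. 2021; Guan, Fang, and Ying 2021) apply only when the fidelity exceeds $1/2$. Dowling et al. (2024) give evidence that chaotic circuits resist universal attacks made of single-qubit unitaries. Li et al. (2026) study the measurement cost of finding an attack. Our bound covers all unitaries, with no computational restriction, and applies at fidelities that tend to zero.

### Tamper Detection and Quantum Expanders

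Haar-random encodings detect tampering by families of unitaries or channels that have bounded size and are far from the identity (Boddu and Kapshikar 2023; Broadbent, Kapshikar, and Rochette 2025). We consider the opposite regime. The attack has some overlap with the identity and is otherwise arbitrary, and we require correct decoding of most samples.

Our key estimate is a Gaussian variant of the quantum expander bounds of Hastings (2007) and Pisier (2014). Our general attack uses the error-correcting codes of Knill, Laflamme, and Viola (2000). It selects its target class by a version of the Kadets-type theorem for affine partitions (Akopyan and Karasev 2012).

## Background

The data register has $D$ qubits and dimension $d=2^D$. We write $\tau(X)=\operatorname{tr}(X)/d$ and $\mathring X=X-\tau(X)I$. The operator norm is $\|X\|$, the Frobenius norm is $\|X\|_{\mathrm F}$, and $\|X\|_\tau^2=\tau(X^\dagger X)$. We identify a subspace $E$ with its orthogonal projection and put $\tau_E(X)=\operatorname{tr}(EX)/\dim E$. The letter $C$ denotes a large absolute constant that may change between occurrences.

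**Quantum Classifiers.** As in Lemma 1 of Anil, Vinod, and Narayan (2024), the output probabilities of a PQC are quadratic forms in the input.

**Assumption 1.** *A classifier with $k\ge2$ classes is given by positive semidefinite operators $M^1,\dots,M^k$ with $\sum_cM^c\preceq I$. A state $\psi$ with label $c$ is classified correctly if $\langle\psi|M^c|\psi\rangle$ is strictly larger than every other score. Ties count as errors.*

Any such family with $\sum_cM^c=I$ is realized by a circuit with $\lceil\log_2k\rceil$ ancillary qubits, through the isometry $\sum_c\sqrt{M^c}\otimes|c\rangle$.

**Assumption 2.** *The dataset is a finite list of labelled unit vectors, with equally many from each class. All are classified correctly before the attack.*

**Additive UAPs.** A vector $p\in\mathbb R^d$ replaces each real sample $x$ by $(x+p)/\|x+p\|$. If $\|p\|<1$, the fidelity between these states is at least $1-\|p\|^2$.

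**Unitary UAPs.** A unitary $U$ on the data register replaces each sample $\psi$ by $U\psi$. We write $\operatorname{Mis}(U)$ for the fraction of samples that become misclassified, and $\mathcal F(U)$ for the dataset average of $|\langle\psi|U|\psi\rangle|^2$. A Haar-random unitary has expected misclassification rate at least $1-1/k$, but its expected fidelity is only $1/d$.

We also consider *unital* channels $\Phi(X)=\sum_iK_iXK_i^\dagger$, those with $\Phi(I)=I$. These include a unitary drawn afresh on every shot, and a unitary that uses maximally mixed ancillas. Scores and fidelities are then computed from $\Phi(\psi\psi^\dagger)$.

## A Classifier Without Unitary UAPs

### Motivation

An additive attack gives every input the same bias towards one class. A unitary cannot do this if the average input is maximally mixed, since it fixes that state. It must instead convert the feature that identifies one class into a feature of another. We choose $k$ features that cannot be converted simultaneously.

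### Construction

**Lemma 1.** *There is an absolute constant $C_0\geq1$ such that, whenever $d\ge Ck^2$, there are real symmetric traceless $d\times d$ matrices $G_1,\dots,G_k$ with the following properties.*

1. *$\|\sum_cu_cG_c\|\le C_0\|u\|$ for all $u\in\mathbb R^k$.*
2. *$|\tau(G_cG_{c'})-\delta_{cc'}|\le1/10$ for all $c,c'$.*
3. *For every unital channel $\Phi$, the matrix $T_{c'c}=\tau(G_{c'}\Phi(G_c))$ satisfies $\|T-fI_k\|_{\mathrm F}\le C_0$, where $f=\sum_i|\tau(K_i)|^2$.*
4. *Some real unit vector $v$ satisfies $v^T(G_1-G_c)v\ge1/(2C_0)$ for all $c\ne1$.*

*Proof sketch:* Take independent Gaussian matrices. A fixed linear functional of $T$ concentrates with failure probability exponentially small in $d^2$, which allows a union bound over all unitaries. Complete proofs of all statements are in the appendix.

Property 3 is the central one. Every attack shrinks all $k$ features by a common factor $f$, apart from an error whose *total* size does not grow with $k$. We use the classifier

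$$M^c=\frac1k\Big(I+\frac{G_c-\bar G}{2C_0}\Big),\qquad \bar G=\frac1k\sum_{c}G_c. \tag{1}$$

These operators are positive semidefinite and sum to $I$. The predicted class is the one that maximizes $\langle\psi|G_c|\psi\rangle$.

**Theorem 1.** *Let $k\ge2$, $0<\eta\le1/C$ and $d\ge Ck^2/\eta^2$. For the classifier (1), there is a dataset of real vectors satisfying Assumption 2 such that:*

1. *Every unitary, and more generally every unital channel, satisfies*
$$\operatorname{Mis}\le\frac{C}{k\,\mathcal F^2}.$$
2. *An additive perturbation of norm $O(\sqrt\eta)$ sends every sample to class 1. Its misclassification rate is $1-1/k$, and its fidelity on every sample is $1-O(\eta)$.*

*Proof sketch:* Samples of class $c$ have covariance close to $(I+\eta G_c)/d$, so their scores after the attack are close to $\eta$ times column $c$ of $T$. Misclassifying them requires an error of order $f$ in that column. Only $O(1/f^2)$ columns can have such an error.

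Taking $\eta$ to be a small constant gives the example in the abstract. For any fixed $F>0$, the misclassification rate of the best unitary with fidelity $F$ then tends to zero as $k$ grows.

## Existence of Unitary UAPs

### Arbitrary Classifiers

We now show that the number of classes in Theorem 1 must grow. Our attacks are random. The following lemma lets us deduce misclassification from the sign of an expected score difference, however small that difference is.

**Lemma 2.** *There is an absolute constant $p_*>0$ with the following property. Let $g$ be a real-valued polynomial of degree at most 8 in the entries, and their conjugates, of independent Haar unitaries of any sizes. Then $\Pr[g\le\mathbb Eg]\ge p_*$.*

*Proof sketch:* Hypercontractivity bounds the fourth moment by the second.

Call a random unitary *admissible* if its entries are polynomials of degree at most 4 in the entries of independent Haar unitaries, without conjugates. Let $\rho$ be the dataset average of $\psi\psi^\dagger$.

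**Lemma 3.** *Let $U_1,U_2$ be admissible, with $|\operatorname{tr}(\rho\,\mathbb EU_i)|\ge\beta>0$ for $i=1,2$. Suppose there is a class $a$ such that at least $7/10$ of the samples $(\psi,c)$ satisfy*
$$\min_{i=1,2}\ \mathbb E\,\langle U_i\psi|(M^c-M^a)|U_i\psi\rangle\le0 .$$
*Then some unitary has $\operatorname{Mis}\ge1/C$ and $\mathcal F\ge\beta^2/C$.*

*Proof sketch:* Lemma 2 gives the misclassification rate. A common random phase shows that the fidelity is rarely small.

The next lemma keeps part of the amplitude in a subspace while scrambling everything else.

**Lemma 4.** *Let $P\subset E$ have dimensions $r$ and $n$, with $1\le r\le n/2$. Let $0\le\phi\le1$ and $\theta=\phi+(1-\phi)r/n$. There is an admissible unitary $A=A(P,E,\phi)$ on $E$, of degree 2, with $\mathbb EA=\sqrt\theta P$, such that every Hermitian $X$ on $E$ with $PXP=xP$ satisfies*
$$\mathbb E\,A^\dagger XA=\tau_E(X)\,E+\phi\,\big(x-\tau_{E-P}(X)\big)\Big(P-\frac rnE\Big).$$

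*Proof sketch:* Place a rotation of $P$ between two Haar unitaries on $E-P$.

**Theorem 2.** *Under Assumptions 1 and 2, in every dimension, there is a unitary $U$ with*
$$\operatorname{Mis}(U)\ge\frac1C\qquad\text{and}\qquad\mathcal F(U)\ge\frac1{C\,k^6\log^2k}.$$

*Proof sketch:* If $\rho$ has substantial weight on eigenvalues of comparable size, we preserve a subspace on which all score differences are scalars. Otherwise the leading eigenspace of $\rho$ is small enough to be moved to a location that favors one class, while a subspace in the tail is preserved.

In particular, every binary classifier has a unitary UAP whose fidelity and misclassification rate are bounded below by absolute constants.

### Well-Spread Readouts

Call a classifier *$\kappa$-spread* if
$$0<\max_{c\neq c'}\|\mathring M^c-\mathring M^{c'}\|\le\kappa\min_{c\ne c'}\|\mathring M^c-\mathring M^{c'}\|_\tau .$$
A classifier that compares the expectations of distinct non-identity Pauli strings is $\sqrt2$-spread. By Lemma 1, the classifier (1) is $2C_0$-spread.

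**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, the classifier is $\kappa$-spread, and $d\ge C\kappa^4$. For every integer $1\le m<k$, there is a unitary $U$ with*
$$\operatorname{Mis}(U)\ge\frac m{Ck}\qquad\text{and}\qquad|\langle\psi|U|\psi\rangle|^2\ge\frac1{C\kappa^2\sqrt{mD}}\quad\text{for every unit vector }\psi.$$
*For the classifier (1), the factor $D$ can be omitted.*

*Proof sketch:* Combine $m$ score differences with random coefficients into one bounded observable. A random reflection transfers its value to the difference between two fixed classes. We superpose this reflection with the identity.

Choosing $m$ of order $\min\{k,F^{-2}\}$ and applying Theorem 1 determines the optimal trade-off for our example.

**Corollary 1.** *For the classifier and dataset of Theorem 1, and all $0<F\le1/C$,*
$$\max_{U:\ \mathcal F(U)\ge F}\operatorname{Mis}(U)=\Theta\Big(\min\Big\{1,\frac1{kF^2}\Big\}\Big).$$

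## Discussion and Conclusion

No improvement to the generator or its training can make unitary UAPs effective against all quantum classifiers. The fidelity at which a constant misclassification rate can be guaranteed is polynomial in $1/k$ and independent of the dimension. The exponent is $1/2$ for well-spread classifiers, up to a factor $\sqrt D$. For arbitrary classifiers we have only placed it between $1/2$ and $6$, up to logarithms, and closing this gap remains open.

The results are asymptotic, and our constants are not optimized. Theorem 1 concerns a constructed dataset and makes no prediction about MNIST. It also does not cover attackers with clean ancillas, who can implement non-unital channels. Finally, its second part shows that resistance to every unitary attack does not imply resistance to tampering with the classical data.

## Ethics Statement

This work is theoretical. Its attacks assume full knowledge of the classifier and are not claimed to be efficient.

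# Technical Appendix

## Theoretical Proofs

We use the following published results.

- **Hanson–Wright inequality** (Rudelson and Vershynin 2013). For a standard Gaussian vector $g$ and a real matrix $A$,
$$\Pr[|g^TAg-\operatorname{tr}A|>s]\le2\exp\big(-\min\{s^2/\|A\|_{\mathrm F}^2,\ s/\|A\|\}/C\big).$$
- **Noncommutative Grothendieck inequality** (Haagerup 1985). Suppose a bilinear form on matrices satisfies $|b(X,Y)|\le\|X\|\|Y\|$. If each of $\sum X_i^\dagger X_i$, $\sum X_iX_i^\dagger$, $\sum Y_i^\dagger Y_i$ and $\sum Y_iY_i^\dagger$ has norm at most 1, then $|\sum_ib(X_i,Y_i)|\le2$.
- **Log-Sobolev inequality** (Meckes and Meckes 2013, Theorem 15). For Haar measure on $U(n)$ with the Hilbert–Schmidt metric, $\operatorname{Ent}(g^2)\le(12/n)\,\mathbb E|\nabla g|^2$.
- **Horn's theorem** (1954). Every vector in $[0,1]^n$ with integer sum $t$ is the diagonal of an orthogonal projection of rank $t$.
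- **Tverberg's theorem** (1966). Any $(r-1)k+1$ points of $\mathbb R^{k-1}$ can be split into $r$ parts whose convex hulls share a point.
- **Matrix Hoeffding inequality** (Tropp 2012). For $m$ independent, centered, Hermitian $d\times d$ matrices of norm at most 1, the norm of the sum exceeds $s$ with probability at most $2de^{-s^2/(8m)}$.

### Lemma 1

**Proof:** Let $B_1,\dots,B_n$ be a basis of the real symmetric traceless matrices that is orthonormal for $\tau(XY)$. Here $n=d(d+1)/2-1\ge d^2/2$. Put $G_c=n^{-1/2}\sum_jg_{cj}B_j$, with independent standard Gaussians $g_{cj}$. We show that all four properties hold together with positive probability.

The unit ball of a real normed space of dimension $m$ has a $1/6$-net of size at most $13^m$. The norm of a trilinear form is at most twice its maximum over three such nets.

*Property 1.* For $u,x,y$ in the real Euclidean unit balls, $x^T(\sum_cu_cG_c)y$ is a centered Gaussian of variance at most $d/n\le2/d$. A union bound over $13^{k+2d}$ triples gives the property with probability at least $0.9$, if $C_0$ is large enough.

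*Property 2.* The variable $\tau(G_cG_{c'})$ has mean $\delta_{cc'}$ and variance at most $2/n$. Chebyshev's inequality and a union bound give the property with probability at least $0.9$.

*Property 3.* For complex matrices $X,Y$ of norm at most 1, set $\Theta_{c'c}(X,Y)=\tau(G_{c'}XG_cY)$. Direct calculation gives
$$\sum_jB_jXB_j=\tfrac{d^2}2\tau(X)I+\tfrac d2X^T-X.$$
Hence $\mathbb E\Theta(X,Y)$ is a scalar multiple of $I_k$, and the scalar is within $d/n\le2/d$ of $\tau(X)\tau(Y)$.

For a complex $k\times k$ matrix $A$ with $\|A\|_{\mathrm F}\le1$, we have
$$\sum_{c',c}A_{c'c}\Theta_{c'c}(X,Y)=\frac1n\,g^T(A\otimes L)g,\qquad L_{ij}=\tau(B_iXB_jY).$$
The map $B\mapsto XBY$ is a contraction for $\|\cdot\|_\tau$, so $\|L\|\le1$. Therefore $\|A\otimes L\|\le1$ and $\|A\otimes L\|_{\mathrm F}\le\sqrt n$. Apply Hanson–Wright to the real and imaginary parts. For $s\ge1$, the displayed quantity deviates from its mean by more than $s$ with probability at most $4e^{-ns/C}$.

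The deviation is trilinear in $(A,X,Y)$, and the three nets contain at most $13^{2k^2+4d^2}\le13^{12n}$ triples. Take $s$ to be a large constant. With probability at least $0.9$,
$$\|\Theta(X,Y)-\tau(X)\tau(Y)I_k\|_{\mathrm F}\le\tfrac12C_0\|X\|\|Y\|\quad\text{for all }X,Y. \tag{2}$$
For a unitary channel, substitute $X=U$ and $Y=U^\dagger$. For a unital channel, pair the matrix in (2) with $A$ and apply the noncommutative Grothendieck inequality with $X_i=K_i$ and $Y_i=K_i^\dagger$. Taking the supremum over $A$ gives property 3.

*Property 4.* Let $v$ be a top eigenvector of $G_1$. From $\tau((\lambda_{\max}I-G_1)(G_1-\lambda_{\min}I))\ge0$ we obtain $\lambda_{\max}|\lambda_{\min}|\ge\tau(G_1^2)$. Properties 1 and 2 then give $\lambda_{\max}\ge0.9/C_0$. For $c\ne1$, the matrix $G_c$ is independent of $v$, so $v^TG_cv$ is centered with variance at most $2/d$. With probability at least $0.9$, all these numbers are at most $0.4/C_0$. ∎

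### Theorem 1

**Proof:** We may assume $\eta C_0\le1/2$. Let $\xi$ be uniform on $\{\pm d^{-1/2}\}^d$. Only four-wise independence will be used, so a subfamily of size $O(d^2)$ would also do. For class $c$, put
$$y=(I+\eta G_c)^{1/2}\xi,\qquad x=y/\|y\|.$$
Always $1/2\le\|y\|^2\le3/2$. For any complex matrix $Z$, the variance of $\xi^TZ\xi$ is $d^{-2}\sum_{i<j}|Z_{ij}+Z_{ji}|^2$. Consequently, for any complex $X$,
$$\mathbb E\,y^TXy=\tau(X)+\eta\,\tau(XG_c),\qquad\operatorname{Var}(y^TXy)\le5\|X\|_\tau^2/d. \tag{3}$$

*The dataset.* Call $y$ good if, for every $c'$,
$$|y^TG_{c'}y-\eta\,\tau(G_{c'}G_c)|\le\eta/4\qquad\text{and}\qquad|v^T(G_1-G_{c'})y|\le\sqrt\eta.$$
The second expression has second moment at most $6C_0^2/d$. By (3) and Chebyshev's inequality, at least half of the vectors in each class are good. Keep exactly half from each class, all good.

Each retained vector has $y^TG_cy\ge0.65\eta$ and $y^TG_{c'}y\le0.35\eta$ for $c'\ne c$. Thus Assumption 2 holds. The dataset average of a nonnegative function is at most twice its expectation over uniform $c$ and $\xi$.

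*Part 1.* Fix a unital channel $\Phi$, with adjoint $\Phi^*$. Then $\tau(\Phi^*(G_{c'}))=0$ and $\|\Phi^*(G_{c'})\|\le C_0$. Define $z\in\mathbb R^k$ by $z_{c'}=\eta^{-1}y^T\Phi^*(G_{c'})y$. Given $c$, its mean is column $c$ of $T$, by (3). Averaging over $c$ and $\xi$,
$$\mathbb E\|z-fe_c\|^2\le\frac{\|T-fI_k\|_{\mathrm F}^2}k+\frac{5C_0^2k}{d\eta^2}\le\frac{6C_0^2}k.$$
A misclassified sample has $z_{c'}\ge z_c$ for some $c'\ne c$, which forces $\|z-fe_c\|^2\ge f^2/2$. Markov's inequality gives
$$\operatorname{Mis}\le\frac{24C_0^2}{kf^2}. \tag{4}$$

It remains to compare $f$ with $\mathcal F$. By property 1, the Gram matrix of the $G_c$ has norm at most $C_0^2$. Hence $\sum_c|\tau(KG_c)|^2\le C_0^2\|K\|_\tau^2$ for every $K$. Using (3) and $\sum_i\|K_i\|_\tau^2=1$,
$$\mathcal F\le8\sum_i\mathbb E|y^TK_iy|^2\le16f+\frac{16\eta^2C_0^2}k+\frac{40}d\le16f+\frac{44}k.$$
If $\mathcal F\ge88/k$, then $f\ge\mathcal F/32$ and (4) proves the claim. Otherwise the claimed bound exceeds 1 for large $C$.

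*Part 2.* Let $p=\delta v$ and $N=G_1-G_{c'}$, with $c'\ne1$. Every retained sample has $|x^TNx|\le6\eta$ and $|v^TNx|\le\sqrt{2\eta}$. By property 4,
$$(x+p)^TN(x+p)\ge\frac{\delta^2}{2C_0}-2\delta\sqrt{2\eta}-6\eta.$$
This is positive when $\delta$ is a large constant multiple of $\sqrt\eta$. ∎

### Lemma 2

**Proof:** Let $n_j$ be the sizes of the unitaries and $\Delta_j$ their Laplacians. Put $\mathcal L=\sum_j\Delta_j/n_j$. The log-Sobolev inequality tensorizes, so it holds for $\mathcal L$ with an absolute constant. By Gross's theorem (1975), there is an absolute $t_0$ with $\|e^{t_0\mathcal L}h\|_4\le\|h\|_2$ for all $h$.

A polynomial of degree at most $r$ on $U(n)$ is a combination of matrix coefficients of representations $W^{\otimes a}\otimes\bar W^{\otimes b}$ with $a+b\le r$. An orthonormal basis of $\mathfrak u(n)$ satisfies $\sum_XX^\dagger X=nI$. By Cauchy–Schwarz, the Casimir operators of these representations have norm at most $r^2n$. Polynomials of total degree at most 8 therefore form an invariant space on which $0\preceq-\mathcal L\preceq64$. It follows that $\|g\|_4\le C_1\|g\|_2$, with $C_1=e^{64t_0}$.

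We may assume that $g$ is centered and nonzero. Hölder's inequality gives $\|g\|_1\ge\|g\|_2/C_1^2$. Also,
$$\|g\|_1/2=\mathbb E\max\{-g,0\}\le\|g\|_2\Pr[g<0]^{1/2}.$$
Take $p_*=1/(4C_1^4)$. ∎

### Lemma 3

**Proof:** At most half of the samples have label $a$. Hence, for one index $i$, at least $1/10$ of the samples have $c\ne a$ and a nonpositive expected score difference. Write $U=U_i$. Lemma 2 gives $\mathbb E\operatorname{Mis}(U)\ge p_*/10$, so $\operatorname{Mis}(U)\ge p_*/20$ with probability at least $p_*/20$.

Multiply all the underlying Haar unitaries by a common uniform phase $z$. This leaves the law of $U$ unchanged. As a polynomial in $z$,
$$\operatorname{tr}(\rho U)=\operatorname{tr}(\rho\,\mathbb EU)\prod_{j=1}^4(1-\zeta_jz)$$
for some complex $\zeta_j$ independent of $z$. For $0<\epsilon\le1$ and any $\zeta$, we have $\Pr[|1-\zeta z|<\epsilon]\le\arcsin(\epsilon)/\pi\le\epsilon/2$. Thus $|\operatorname{tr}(\rho U)|\ge\epsilon^4\beta$ except with probability $2\epsilon$.

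For $\epsilon=p_*/50$, the two events intersect. Finally, $\mathcal F(U)\ge|\operatorname{tr}(\rho U)|^2$ by Jensen's inequality. ∎

### Lemma 4

**Proof:** Since $r\le n/2$, rotations in $r$ orthogonal planes give a unitary $O$ on $E$ with $POP=\sqrt\theta P$. Put $A=(P+W)O(P+W')$, where $W,W'$ are independent Haar unitaries on $E-P$. Then $\mathbb EA=\sqrt\theta P$.

Let $y=\tau_{E-P}(X)$. Averaging over $W$ replaces $X$ by $yE+(x-y)P$. Conjugating by $O$ and averaging over $W'$ replaces $P$ by
$$\theta P+\frac{r(1-\theta)}{n-r}(E-P)=\frac rnE+\phi\Big(P-\frac rnE\Big).$$
The formula follows because $y+(x-y)r/n=\tau_E(X)$. ∎

### Theorem 2

**Proof:** Only score differences matter, and we will not use positivity of the $M^c$. We may therefore subtract $M^1$ from each and assume $M^1=0$.

Let $\rho_1\ge\dots\ge\rho_d$ be the eigenvalues of $\rho$, and let $H_t$ be the span of the first $t$ eigenvectors. Let $t_0$ be the least index with $\rho_1+\dots+\rho_{t_0}\ge9/10$. For any $t\ge t_0$, Markov's inequality shows that at least $8/10$ of the samples satisfy
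$$w:=\|H_t\psi\|^2\ge1/2. \tag{5}$$
Set $L=k^2+800k$.

**Case 1: $\sum_{j>Lt_0}\rho_j\le1/20$.** The eigenvalues with $t_0\le j\le Lt_0$ have total weight at least $1/20$. Some $t$ in this range therefore satisfies $t\rho_t\ge1/(20(1+\ln L))$. Put $H=H_t$ and $r=\lceil t/k^2\rceil$.

We first find an $r$-dimensional subspace $P\subset H$ on which every $M^c$ compresses to a scalar, following Knill, Laflamme, and Viola (2000). Choose unit vectors $v_j\in H$ successively, each orthogonal to all earlier $v_i$ and $M^cv_i$. Each choice adds at most $k$ constraints, so we obtain at least $\lceil t/k\rceil\ge(r-1)k+1$ vectors. Apply Tverberg's theorem to the points $(\langle v_j|M^c|v_j\rangle)_{c=2}^k$. For each part, form $\sum_j\sqrt{\mu_j}v_j$, where $\mu_j$ are the convex weights that give the common point. These $r$ vectors span the required subspace, and
$$\operatorname{tr}(\rho P)\ge r\rho_t\ge\frac1{Ck^2\log k}.$$

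Suppose first that $t>d/4$. Take $U_1=U_2=A(P,I,0)$. By Lemma 4, the expected score of class $c$ is $\tau(M^c)$ on every input. Let $a$ maximize this quantity. Also, $\mathbb EU_i=\sqrt{r/d}\,P$, and $\sqrt{r/d}\ge1/(2k)$.

Suppose instead that $t\le d/4$. For $\phi\in\{1,1/4\}$, take
$$U=\big(A(P,H,0)\oplus I_{H^\perp}\big)\,A(H,I,\phi),$$
with independent factors. If $t=1$, then $P=H$ and we omit the first factor. Two applications of Lemma 4 show that the expected score of class $c$ is $\ell_c(\chi)$, where
$$\ell_c(\chi)=\tau(M^c)+\chi\big(\tau_H(M^c)-\tau_{H^\perp}(M^c)\big),\qquad\chi=\phi\,(w-t/d).$$
Let $a$ maximize $\ell_a(1/4)$. For a sample satisfying (5), one choice of $\phi$ gives $\chi\ge1/4$ and the other gives $\chi\le1/4$. The affine function $\ell_c-\ell_a$ is nonpositive at $1/4$, so it is nonpositive at one of these two values. Moreover, $\mathbb EU=\sqrt{\theta r/t}\,P$ with $\theta\ge1/4$.

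In both situations, Lemma 3 applies with $\beta=1/(Ck^3\log k)$.

**Case 2: $\sum_{j>Lt_0}\rho_j>1/20$.** Put $t=t_0$, $H=H_t$ and $\gamma=1/(800k)$. For Hermitian $X$ with decreasing eigenvalues $\lambda_j(X)$, define
$$h(X)=\frac1t\sum_{j\le t}\max\{\lambda_j(X),0\}=\max\{\operatorname{tr}(X\sigma):0\preceq\sigma\preceq I/t,\ \operatorname{tr}\sigma\le1\}.$$
Let $V$ be the span of $H_{800kt}$ and of $t$ leading eigenvectors of each $M^c-M^{c'}$ with $c\ne c'$. Then $\dim V\le Lt$. Choose a maximizer $\sigma_{cc'}$ for $h(M^c-M^{c'})$ supported in $V$, and put $\sigma_{cc}=0$.

The compression of $\rho$ to $V^\perp$ has trace greater than $1/20$ and norm at most $\gamma$. Adding its eigenvectors one at a time gives a subspace $P\subset V^\perp$ with $\gamma\le\operatorname{tr}(\rho P)\le2\gamma$. Write $q=\|P\psi\|^2$. At least $9/10$ of the samples have $q\le1/(40k)$. By the choice of $V$,
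$$\langle P\psi|(M^c-M^{c'})|P\psi\rangle\le q\,h(M^c-M^{c'}). \tag{6}$$

Let $E=P^\perp$, $n=\dim E\ge800kt$ and $\omega=E/n$. Choose $a$ to maximize
$$8\operatorname{tr}(M^a\omega)+\frac1k\sum_{c'}h(M^a-M^{c'}).$$
Put $\nu=\frac1k\sum_{c'}\sigma_{ac'}$ and $\mu=\operatorname{tr}\nu\le1$. Fix a class $c$ and let $N=M^c-M^a$. For $c'\ne a$, we have $h(M^c-M^{c'})\ge h(M^a-M^{c'})+\operatorname{tr}(N\sigma_{ac'})$. The term $c'=a$ contributes $h(N)$. Maximality of $a$ therefore gives
$$\operatorname{tr}(N\nu)+8\operatorname{tr}(N\omega)\le-h(N)/k. \tag{7}$$

For $\phi\in\{1/2,1/10\}$, define the state $\sigma=\phi\nu+(1-\phi\mu)\omega$ on $E$. It satisfies $\sigma\preceq E/t$. By Horn's theorem, there is a unitary $O$ on $E$ such that $OHO^\dagger$ has the same diagonal as $t\sigma$ in an eigenbasis of $\sigma$. Let $Z$ be diagonal in that basis, with independent uniform phases. Take
$$U=P+ZO(W+W'),$$
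where $W$ and $W'$ are independent Haar unitaries on $H$ and $E-H$. This unitary is admissible, with $\mathbb EU=P$. Its expected output is
$$\mathbb E\,U\psi\psi^\dagger U^\dagger=P\psi\psi^\dagger P+w\sigma+(1-q-w)\frac{E-t\sigma}{n-t}=P\psi\psi^\dagger P+b\,(\nu+\zeta\omega),$$
where
$$b=\phi\Big(w-\frac{t(1-q-w)}{n-t}\Big),\qquad\zeta=\frac{1-q-b\mu}b.$$

At least $7/10$ of the samples satisfy both (5) and $q\le1/(40k)$. For these samples, $\phi/4\le b\le\phi$. Thus $\phi=1/2$ gives $\zeta\le8$, while $\phi=1/10$ gives $\zeta\ge8$. In both cases $b\ge1/40$. For one of the two choices, $\zeta\operatorname{tr}(N\omega)\le8\operatorname{tr}(N\omega)$. Equations (6) and (7) then yield
$$\mathbb E\langle U\psi|N|U\psi\rangle\le(q-b/k)\,h(N)\le0.$$
Lemma 3 applies with $\beta=\gamma$. ∎

### Theorem 3

**Proof:** Rescale the scores so that $\max\|\mathring M^c-\mathring M^{c'}\|=1$. Let $a$ and $b$ be the classes with the largest and second largest traces. Put $Y=\mathring M^a-\mathring M^b$, so that $\tau(Y^2)\ge\kappa^{-2}$.

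Select any $m$ classes other than $a$. For each selected class $c$, choose $N_c\in\{M^c-M^a,\ M^c-M^b\}$ with $|\tau(YN_c)|\ge1/(2\kappa^2)$. This is possible because the two candidate values of $\tau(YN_c)$ differ by $\tau(Y^2)$. For $c=b$, the choice is necessarily $M^b-M^a$. In all cases $\tau(N_c)\le0$.

Fix a sample $\psi$ from a selected class $c$. Write $N=N_c$ and $s=\langle\psi|\mathring N|\psi\rangle$. Correct classification and $\tau(N)\le0$ imply $s>0$. We construct a random unitary, independent of the choice of sample, that misclassifies $\psi$ with probability at least $1/C$.

*Step 1: a bounded observable.* Let $u_0$ and the $u_l$ be independent and uniform on $[-1,1]$, where $l$ ranges over the selected classes. Define
$$B=\frac12\Big(u_0Y+\frac1\Lambda\sum_lu_l\mathring N_l\Big),\qquad\Lambda=C\sqrt{mD}.$$
By matrix Hoeffding, $\|B\|\le1$ with probability at least $3/4$. If this fails, we use the identity as our attack.

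For the classifier (1), $\sum_lu_l\mathring N_l$ is a combination of the $G_c$ whose coefficient vector has expected squared norm $O(m)$. Property 1 of Lemma 1 and Markov's inequality then allow $\Lambda=C\sqrt m$.

For $u$ uniform on $[-1,1]$ and real $x\ne0$ and $y$, we have $\Pr[|xu+y|<|x|/4]\le1/4$. Apply this to $u_0$ and to $u_c$. With probability at least $1/4$,
$$\|B\|\le1,\qquad|\tau(BN)|\ge\frac1{16\kappa^2},\qquad|\langle\psi|B|\psi\rangle|\ge\frac s{8\Lambda}.$$
Condition on such a $B$.

*Step 2: rounding to a reflection.* Since $B$ is traceless, Horn's theorem gives a traceless Hermitian unitary $S_0$ with the same diagonal as $B$ in an eigenbasis of $B$. Let $S=ZS_0Z^\dagger$, where $Z$ has independent uniform phases in that basis. Then $\mathbb ES=B$, and
$$\operatorname{Var}\tau(SN)=\frac1{d^2}\sum_{i\ne j}|(S_0)_{ij}|^2|N_{ji}|^2\le\frac1d.$$
As $d\ge C\kappa^4$, Chebyshev's inequality gives $|\tau(SN)|\ge1/(32\kappa^2)$ except with probability $p_*/2$. Lemma 2, applied with the appropriate sign, gives $|\langle\psi|S|\psi\rangle|\ge|\langle\psi|B|\psi\rangle|$ with probability at least $p_*$. Hence, with probability at least $p_*/2$,
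$$J:=\tau(SN)\langle\psi|S|\psi\rangle\qquad\text{satisfies}\qquad|J|\ge\frac s{256\kappa^2\Lambda}.$$
Condition on such an $S$.

*Step 3: the attack.* Draw a uniform sign $\epsilon$. We construct a random Hermitian unitary $R$ with
$$\mathbb ER=0,\qquad\mathbb E\,RNR=\tau(N)I+\epsilon\,\tau(SN)S. \tag{8}$$
Write matrices in blocks according to the two eigenspaces of $S$, each of even dimension $n=d/2$. For $\epsilon=-1$, take
$$R=\begin{pmatrix}0&W\\W^\dagger&0\end{pmatrix}$$
with $W$ Haar. Averaging exchanges the normalized traces of the diagonal blocks of $N$ and removes the other blocks, which proves (8).

For $\epsilon=1$, take $R=R_1\oplus R_2$, with independent blocks $R_j=W_j\Delta_jW_j^\dagger$. Here $W_j$ is Haar, and $\Delta_j$ is one of three fixed diagonal sign matrices. These have traces $0,2,-2$ and are chosen with probabilities $3/4,1/8,1/8$. Then $\mathbb ER_j=0$. The unitary twirling formula gives
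$$\mathbb E_{W_j}R_jXR_j=\alpha X+(1-\alpha)\frac{\operatorname{tr}X}nI,\qquad\alpha=\frac{(\operatorname{tr}\Delta_j)^2-1}{n^2-1}.$$
Since $\mathbb E\alpha=0$, equation (8) holds again.

Finally, put
$$U=\sqrt F\,I+i\sqrt{1-F}\,R,\qquad F=\frac1{512\kappa^2\Lambda}.$$
This is unitary. It has fidelity at least $F$ on every input, because expectations of $R$ are real. With probability $1/2$ we have $\epsilon J=-|J|$, and then (8) gives
$$\mathbb E\langle U\psi|N|U\psi\rangle=\tau(N)+Fs-(1-F)|J|\le0.$$
If $\epsilon=1$, some value of $(\Delta_1,\Delta_2)$ also has nonpositive conditional mean, and it occurs with probability at least $1/64$. For either sign, Lemma 2 now applies to the remaining Haar randomness.

Thus $\psi$ is misclassified with probability at least $p_*^2/1024$. The selected classes contain an $m/k$ fraction of the samples, so some realization of $U$ has $\operatorname{Mis}(U)\ge m/(Ck)$. ∎
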